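\documentclass[10pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Bb{\mathbb{B}}
\def\Hc{\mathcal{H}}
\def\Lc{\mathcal{L}}
\def\Pc{\mathcal{P}}
\def\Rc{\mathcal{R}}
\def\Wc{\mathcal{W}}
\def\eps{\varepsilon}
\def\dd{\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\title{The laws seen by a BSDE on the Wasserstein space:\\ bounded drifts and the Zygmund class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A BSDE on the Wasserstein space, in the sense of Djete, is an identity imposed along the marginal flows of Brownian motions with bounded Borel drift. We determine which probability measures on $\R^d$ these flows visit. If the initial law is doubling at some scale, the laws visited at any positive time are exactly those at finite $\Wc_\infty$--distance from it whose log--density is in the Zygmund class. From any other initial law, no measure can be reached at two different times.

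\medskip
For a compactly supported initial law, a measure is reachable if and only if, on every ball, its density with respect to the Gaussian is a mixture of exponentials of functions obeying three explicit bounds. Mixtures are needed in general, but not for log--concave targets. Superposition then describes the reachable set of every initial law. On the dual side, the compactly supported distributions that can serve as linear terminal conditions for the zero generator are exactly those of $B^{-1}_{1,1}$.
\end{abstract}

\noindent{\bf MSC2020.} 60H10, 60H30, 35Q84, 93B03.

\section{Introduction}

A Markovian backward stochastic differential equation (BSDE), in the theory started by Pardoux and Peng \cite{PP}, is written along one non--degenerate diffusion. That diffusion has a positive density, so the equation constrains its solution at almost every state. This is no longer so when the state is a probability measure.

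\medskip
Djete \cite{Dj} introduced the following notion of BSDE on the Wasserstein space, or W--BSDE. We state it in $\R^d$. Let $\Lc$ be the set of flows $\mu_t=\Lc(X_t)$, $t\in[0,T]$, where
\begin{equation}\label{eq:SDE}
 \dd X_t=B(t,X_t)\,\dd t+\dd W_t,\qquad B\text{ bounded and Borel}.
\end{equation}
A pair of Borel maps $(Y,Z)$ solves the W--BSDE with generator $f$ and terminal map $\psi$ if, along every such flow, $t\mapsto Y(t,\mu_t)$ is continuous, $f$ and $Z$ are integrable for $\mu_r(\dd x)\dd r$, and
\begin{equation}\label{eq:WBSDE}
 Y(t,\mu_t)=\psi(\mu_T)+\int_t^T\!\!\int_{\R^d}\Big[f\big(r,x,\mu_r,Y(r,\mu_r),Z(r,x,\mu_r)\big)-Z(r,x,\mu_r)\cdot B(r,x)\Big]\mu_r(\dd x)\,\dd r.
\end{equation}
Djete and Martini \cite{DM} extend the notion to common noise, and explain why a single reference flow cannot replace the whole family. It is also observed in \cite[Section 2.3]{Dj} that a flow started at a positive time need not continue a flow of $\Lc$. For this reason solutions are indexed there by their initial time.

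\medskip
This leads to the question of the present paper: \emph{on which probability measures does \eqref{eq:WBSDE} say anything?} Equivalently, which laws can a Brownian motion with bounded drift have at a given time? Partial information is available in both directions.

\begin{itemize}
\item \textbf{From drifts to laws.} The density of $X_t$ obeys the Gaussian bounds of Aronson \cite{Ar}, which were sharpened by Qian and Zheng \cite{QZ}. Its H\"older and Besov regularity is studied by Ba\~nos and Kr\"uhner \cite{BK} and Romito \cite{Ro}, among others. Local regularity in the class of Zygmund \cite{Zy} is a standard consequence of Duhamel's formula.

\item \textbf{From laws to drifts.} Let $\gamma_t$ be the heat kernel. The drift of F\"ollmer \cite{Fo} (see also Dai Pra \cite{DP}) steers $\delta_0$ to $e^w\gamma_t$ with minimal energy, but it is bounded only when $w$ is Lipschitz. Porretta \cite{Po} obtains exact controllability with drifts of finite energy. On bounded domains, Elamvazhuthi, Kuiper, Kawski, and Berman \cite{EKKB} reach positive Lipschitz densities with bounded drifts, improving on \cite{EKB}.
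\end{itemize}

We give necessary and sufficient conditions, which to our knowledge are the first for bounded drifts on $\R^d$. If the initial law is doubling at some scale, the reachable set does not depend on time and is described by the Zygmund class (Theorem \ref{thm:doubling}).

\medskip
The case of a point mass is more delicate (Theorem \ref{thm:general}). In the tails, a bounded drift acts as a large potential. It can then create fast oscillations, and it can also accelerate the dominant trajectories at every dyadic time scale. As a result, the reachable log--densities are not described by a vector space (Proposition \ref{prop:mixture}). They are described by the convex hull of the exponentials of a ball in an explicit space. For example, the law proportional to $\exp\big(\sin((1+x^2)^{a/2})\big)\gamma_1(x)$, $a>0$, is reachable from $\delta_0$ at time $1$ exactly when $a\le 3/2$, whereas F\"ollmer's drift is bounded only for $a\le1$. The law of $W_1+\frac12\sin W_1$ is not reachable.

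\medskip
The proofs borrow several classical devices: time inversion of Brownian motion, the higher order reflection of Hestenes \cite{He}, inf--convolution as in Lasry and Lions \cite{LL}, and the solution of the divergence equation by Bogovski\u{\i} \cite{Bo}. The fact that a bounded time--dependent potential can accelerate minimizing trajectories indefinitely is due to Khanin, Khmelev, and Sobolevski\u{\i} \cite{KKS}, and it guided our choice of function space.

\medskip
Section \ref{sec:main} states the results, including an application to terminal conditions of W--BSDEs. Section \ref{sec:proofs} proves them, using estimates gathered in Appendix \ref{app}.

\medskip
\noindent{\bf\large Notations.} $(i)$ $\Pc(\R^d)$ carries the weak topology, and a measure is identified with its continuous density when it has one. We write $\Wc_\infty(m,m')$ for the infimum of $\|U-U'\|_{L^\infty}$ over couplings of $m$ and $m'$. We denote by $\gamma_t$ the density of $\mathcal N(0,tI_d)$ and by $P_t$ the convolution with $\gamma_t$.

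\medskip
\noindent$(ii)$ $\Bb(x,r)$ is the closed ball and $\Bb_r:=\Bb(0,r)$. We fix a smooth $\chi:\R^d\to[0,1]$, equal to $1$ on $\Bb_1$ and supported in $\Bb_2$. We set $D_\eta w(x):=w(x+\eta)-w(x)$. A bound on $D^k_\eta w$ holds \emph{on a set} if it holds whenever $x,x+\eta,\dots,x+k\eta$ belong to that set.

\medskip
\noindent$(iii)$ The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{The reachable laws and the terminal conditions of a W--BSDE}\label{sec:main}

\begin{definition}
For $t\ge0$ and $m\in\Pc(\R^d)$, $\Rc_t(m)$ is the set of laws of $X_t$, where $X$ solves \eqref{eq:SDE} for some bounded Borel $B$ and $\Lc(X_0)=m$. We set $\Rc_t:=\bigcup_m\Rc_t(m)$.
\end{definition}

Equation \eqref{eq:WBSDE} involves $Y(t,\cdot)$ and $Z(t,x,\cdot)$ only on $\Rc_t$. A solution for $\psi$ is also a solution for $\psi'$ if and only if $\psi=\psi'$ on $\Rc_T$. A flow started from $\nu$ at time $t$ continues a flow of $\Lc$ if and only if $\nu\in\Rc_t$.

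\subsection{Initial laws that are doubling at some scale}

We call $m$ \emph{coarsely doubling} if, for some $r,C>0$,
\[
 m(\Bb(x,2r))\le C\,m(\Bb(x,r))\quad\text{for all }x\in\R^d.
\]
Laplace and Cauchy laws have this property. Gaussian and compactly supported laws do not. The \emph{Zygmund class} $\Lambda_*$ consists of the continuous $w:\R^d\to\R$ such that $|D^2_\eta w|\le C|\eta|$ for some $C$ and all $\eta$.

\begin{theorem}\label{thm:doubling}
Let $m\in\Pc(\R^d)$.

\smallskip
{\rm(i)} If $m$ is coarsely doubling, then for every $t>0$,
\[
 \Rc_t(m)=\big\{\nu\in\Pc(\R^d):\ \Wc_\infty(m,\nu)<\infty\text{ and }\nu=e^w\text{ with }w\in\Lambda_*\big\}.
\]

{\rm(ii)} Otherwise, the sets $\Rc_t(m)$, $t\ge0$, are pairwise disjoint.
\end{theorem}

\begin{remark}
In particular, some flow of $\Lc$ returns to $\nu$ if and only if $\nu$ is coarsely doubling and $\log\nu\in\Lambda_*$. On the line, the nowhere differentiable density proportional to $\exp(-|x|+\sum_{k\ge0}2^{-k}\cos 2^kx)$ is an example.
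\end{remark}

\subsection{Arbitrary initial laws}

\paragraph*{Heuristics} Start from $\delta_0$ and write the law at time $1$ as $e^w\gamma_1$. A path ending at distance $R$ has speed about $R$, so the Girsanov weight behaves like a potential of size $R$. At a small length scale $\ell$, the drift itself creates oscillations of $w$ of size $\ell$, and this potential creates oscillations of size $R\ell^2$. The potential can also change the velocity of the dominant paths by $\sqrt R$ during each dyadic interval before maturity. This gives second differences of size $\sqrt R\,\ell$ when $\ell\ge R^{-1/2}$. Finally, paths with different velocities may end at the same point, and their contributions add.

\begin{definition}\label{def:H}
For $R\ge1$ and $w\in C(\Bb_R)$, let $\|w\|_R$ be the least $A\in[0,\infty]$ such that, on $\Bb_R$,
\begin{equation}\label{eq:three}
 |w|\le AR,\qquad |D_\eta^2w|\le A\big(1+\sqrt R\,|\eta|\big),\qquad |D^3_\eta w|\le A\big(|\eta|+R|\eta|^2\big).
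\end{equation}
A function $h:\R^d\to(0,\infty)$ belongs to $\Hc(A)$ if, for every $R\ge1$, there is a Borel probability measure $\pi_R$ on $\{w\in C(\Bb_R):\|w\|_R\le A\}$ such that
\[
 h(x)=\int e^{w(x)}\,\pi_R(\dd w),\qquad x\in\Bb_R.
\]
\end{definition}

\begin{theorem}\label{thm:general}
Let $t>0$ and $m,\nu\in\Pc(\R^d)$.

\smallskip
{\rm(i)} If $m$ has compact support, then $\nu\in\Rc_t(m)$ if and only if $\nu=h\gamma_t$ with $h\in\Hc(A)$ for some $A<\infty$.

\smallskip
{\rm(ii)} For any $m$, we have $\nu\in\Rc_t(m)$ if and only if
\[
 \nu(y)=\int_{\R^d}h(x,y-x)\,\gamma_t(y-x)\,m(\dd x)
\]
for some $A<\infty$ and some Borel $h$ such that $h(x,\cdot)\in\Hc(A)$ and $\int h(x,\cdot)\gamma_t=1$ for every $x$.
\end{theorem}

For many targets the mixture can be removed, and the criterion becomes a direct test on the density. We set $\|w\|_*:=\sup_{R\ge1}\|w\|_R$.

\begin{corollary}\label{cor:explicit}
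Let $m$ have compact support, let $t>0$, and let $\nu=e^w\gamma_t\in\Pc(\R^d)$ with $w$ continuous.

\smallskip
{\rm(i)} If $\nu\in\Rc_t(m)$, there is $C$ such that $|w|\le CR$ and $D^2_\eta w\ge-C(1+\sqrt R|\eta|)$ on $\Bb_R$, for all $R\ge1$.

\smallskip
{\rm(ii)} If $\nu$ is log--concave or $w$ is bounded, then $\nu\in\Rc_t(m)$ if and only if $\|w\|_*<\infty$.

\smallskip
{\rm(iii)} The set $\Rc_t(m)$ contains both $\nu$ and a multiple of $e^{-w}\gamma_t$ if and only if $\|w\|_*<\infty$.
\end{corollary}

\begin{remark}
{\rm(i)} Let $w(x)=\sin((1+x^2)^{a/2})$ up to a constant. If $0<a\le3/2$, then $|w''|\le C(1+|x|)$, so $\|w\|_*<\infty$. If $a>3/2$, the last bound in \eqref{eq:three} fails for $\eta$ equal to a local half--period, which is of order $R^{1-a}$.

\medskip
{\rm(ii)} For the law of $W_1+\frac12\sin W_1$, one has $w(y)=\frac y2\sin x+O(1)$ at $y=x+\frac12\sin x$. Hence $D^2_{\pi/2}w(2\pi n)\le-cn$ for large $n$, which is excluded by Corollary {\rm\ref{cor:explicit}(i)}.

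\medskip
{\rm(iii)} When $m$ is neither compactly supported nor coarsely doubling, Theorem {\rm\ref{thm:general}(ii)} is an exact representation of $\Rc_t(m)$. We do not reduce it to inequalities on $\nu$ alone.
\end{remark}

\begin{proposition}\label{prop:mixture}
There is $h\gamma_1\in\Rc_1(\delta_0)$ with $\|\log h\|_*=\infty$.
\end{proposition}

\begin{proof}
Let $\zeta_N(y):=y_1\sum_{j=0}^N\chi(2^{-j}y)$ and $w(x):=\sum_{k\ge3}\zeta_{2k}\big(2^k(x-4^ke_1)\big)$. The terms are supported in the disjoint balls $\Bb(4^ke_1,2^{k+1})$, so Lemma \ref{lem:large}(iii) gives $\|w\|_*<\infty$. By Theorem \ref{thm:general}, a multiple of $\cosh(w)\gamma_1$ is reachable. The second difference of $\log\cosh w$ centred at $4^ke_1$, with step $2^{-k}e_1$, equals $2\log\cosh(2k+1)$. This is unbounded in $k$, which violates \eqref{eq:three}.
\end{proof}

\subsection{Application to terminal conditions}

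In \cite{Dj}, the terminal map $\psi(m)=\langle g,m\rangle$ is treated for bounded functions $g$. Since only locally Zygmund densities are visited, rougher data are allowed. Recall that the dual of the Besov space $B^{-1}_{1,1}$ is the space of bounded Zygmund functions. A compactly supported distribution $g$ belongs to $B^{-1}_{1,1}$ if and only if (see \cite{Tr})
\begin{equation}\label{eq:besov}
 \int_0^1\|\nabla P_sg\|_{L^1}\,\dd s<\infty.
\end{equation}

\begin{proposition}\label{prop:terminal}
Let $g$ be a compactly supported distribution.

\smallskip
{\rm(i)} Assume \eqref{eq:besov}. Then $\psi(m):=\lim_n\langle P_{1/n}g,m\rangle$ exists in $\R$ for all $m\in\Rc_T$. Set $\psi:=0$ where there is no finite limit. The {\rm W--BSDE} with terminal map $\psi$ has a solution for every Borel generator $f(t,x,z)$ that is uniformly Lipschitz in $z$ and bounded at $z=0$.

\smallskip
{\rm(ii)} Let $\psi$ be any Borel map equal to $\langle g,\cdot\rangle$ on smooth densities. If the {\rm W--BSDE} with $f=0$ and terminal map $\psi$ has a solution, then \eqref{eq:besov} holds.
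\end{proposition}

\begin{remark}
For $g=\delta_0$, the terminal map is the value of the density at the origin. With $f=0$ one gets $Z=\nabla\gamma_{T-t}$, which is square integrable along no flow of $\Lc$. Asking only for integrability of $Z$, as in {\rm\cite{Dj}}, therefore enlarges the class of admissible data.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

For $\eps\in(0,1]$ and a continuous function $g$ on a ball $\Bb$, we use the norm
\[
 [g]_{\eps,\Bb}:=\sup_\Bb|g|+\inf\big\{A:\ |D^3_\eta g|\le A(\eps|\eta|+|\eta|^2)\text{ on }\Bb\big\}.
\]
It is bounded by a multiple of the $C^2$ norm, uniformly in $\eps$. By Lemma \ref{lem:comp}, it is stable under products and smooth compositions, at the price of halving the ball.

\subsection{Proof of Theorem \ref{thm:doubling}}

\textbf{Step 1: coarse doubling and the heat flow.} Let $m$ be coarsely doubling with radius $r$, and set $M(x):=m(\Bb(x,r))$. Chaining, and then covering by balls of radius $r$, we get for every $a>0$
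\begin{equation}\label{eq:M}
 0<M(y)\le Ce^{C|x-y|}M(x),\qquad \int e^{-a|x-y|^2}m(\dd y)\le C_aM(x).
\end{equation}
We claim that, for any $m\in\Pc(\R^d)$ and $t>0$,
\begin{equation}\label{eq:heat}
 m\text{ is coarsely doubling}\iff\Wc_\infty(m,P_tm)<\infty.
\end{equation}
If the distance is less than $a$, then $m(\Bb(x,1+a))\ge P_tm(\Bb(x,1))\ge c\,m(\Bb(x,2+2a))$.

Conversely, let $m':=m*\phi$, where $\phi$ is a smooth compactly supported probability density that is positive on $\Bb_r$. Then $m'\asymp M$ and $|\nabla m'|\le Cm'$, hence $|\nabla P_sm'|\le CP_sm'$. The heat flow of $m'$ is thus transported by the smooth bounded field $-\frac12\nabla\log P_sm'$, so $\Wc_\infty(m',P_tm')<\infty$. Since $\Wc_\infty(P_tm,P_tm')\le\Wc_\infty(m,m')<\infty$, the claim follows.

\medskip
\noindent\textbf{Step 2: proof of (ii).} Suppose that $\Rc_s(m)\cap\Rc_t(m)\ne\emptyset$ with $s<t$. By Lemma \ref{lem:flows}(iii), $\Wc_\infty(P_sm,P_tm)<\infty$. By \eqref{eq:heat}, $P_sm$ is coarsely doubling, say with radius $r$. If $s=0$ we are done. Otherwise, set
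\[
 M_s(x):=P_sm(\Bb(x,r))=\int\gamma_s(\Bb(x-y,r))\,m(\dd y).
\]
We have $m(\Bb(y,1))\le CM_s(y)\le Ce^{C|x-y|}M_s(x)$. The integrand has Gaussian decay, so for a large $a$ independent of $x$, the region $|y-x|>a$ contributes at most $M_s(x)/2$. Hence $m(\Bb(x,2a))\le CM_s(x)\le2C\,m(\Bb(x,a))$, and $m$ is coarsely doubling.

\medskip
\noindent\textbf{Step 3: necessity in (i).} By Brownian scaling, we take $t=1$. Let $\nu\in\Rc_1(m)$. Lemma \ref{lem:flows}(iii) and \eqref{eq:heat} give $\Wc_\infty(m,\nu)<\infty$. With the notation of Lemma \ref{lem:kernel},
\[
 \nu(y)=\int\gamma_1(y-x)\,\kappa(0,x;1,y)\,m(\dd x).
\]
That lemma, Lemma \ref{lem:comp} and \eqref{eq:M} yield $\nu\asymp M$ and $[\nu]_{1,\Bb(y,1/2)}\le CM(y)$. Two more uses of Lemma \ref{lem:comp} give $[\log(\nu/M(y))]_{1,\Bb(y,1/4)}\le C$, and then $|D^2_\eta\log\nu|\le C|\eta|$ for $|\eta|\le1/16$. For larger $\eta$, this bound follows from $\nu\asymp M$ and \eqref{eq:M}.

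\medskip
\noindent\textbf{Step 4: sufficiency in (i).} Let $\nu=e^w$ with $w\in\Lambda_*$ and $\Wc_\infty(m,\nu)<a$. With $b:=r+a$,
\[
 M(x)\le\nu(\Bb(x,b))\le\nu(\Bb(x,2b))\le CM(x).
\]
By Lemma \ref{lem:large}(ii), $w$ is within $C$ of an affine function on $\Bb(x,2b)$. The slope $p$ of this function is bounded uniformly in $x$, because $\int_{\Bb_{2b}}e^{p\cdot y}\dd y/\int_{\Bb_b}e^{p\cdot y}\dd y\to\infty$ as $|p|\to\infty$. Therefore $\nu\asymp M$. Lemma \ref{lem:comp}, applied to $w-w(x)$ on $\Bb(x,6)$, gives $|D^3_\eta\nu|\le CM|\eta|$ for $|\eta|\le1$.

We apply Lemma \ref{lem:ext} with $g=\nu$ and $\eps=1$, and decrease $\tau_*$ so that $\tau_*\le t$. Each $G_\tau$, $\tau\le\tau_*$, is a probability density. The flow $\rho_s:=G_{(t-s)\wedge\tau_*}$ solves the Fokker--Planck equation with the bounded drift
\[
 B(s,\cdot):=\tfrac12\nabla\log G_{\tau_*}\ \text{ for }s\le t-\tau_*,\qquad B(s,\cdot):=j_{t-s}/G_{t-s}\ \text{ for }t-\tau_*<s<t.
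\]
Thus $\nu\in\Rc_t(G_{\tau_*})$ by Lemma \ref{lem:flows}(i). As $G_{\tau_*}\asymp M$ is coarsely doubling, it lies at finite $\Wc_\infty$--distance from $\nu$ by Step 3, and hence from $m$. Lemma \ref{lem:flows}(iii) gives $\nu\in\Rc_t(m)$. \qed

\subsection{Proof of Theorem \ref{thm:general}}

The dilation $h\mapsto h(a\,\cdot)$ maps $\Hc(A)$ into $\Hc(C_aA)$, so we may take $t=1$. We prove two statements about a probability density $h\gamma_1$.
\begin{itemize}
\item[(N)] If it is reached from $\delta_0$ with $|B|\le K$, then $h\in\Hc(A)$, where $A$ depends only on $(K,d)$.
\item[(S)] If $h\in\Hc(A)$, then it is reached from $\delta_0$ with $|B|\le K$, where $K$ depends only on $(A,d)$.
\end{itemize}
Together with Lemma \ref{lem:flows}(iii), they give (i). Necessity in (ii) follows by applying (N) from each starting point. For sufficiency, let $\nu_x:=(h(x,\cdot)\gamma_1)(\cdot-x)$. By (S), all pairs $(\delta_x,\nu_x)$ belong to the closed convex set $\Gamma_1(K)$ of Lemma \ref{lem:flows}(ii). Averaging them over an i.i.d.\ sample from $m$ and passing to the limit, we get $(m,\nu)\in\Gamma_1(K)$.

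\medskip
Given $R\ge1$, we put $\eps:=R^{-1/2}$ and $L:=R/\eps$. When $w$ is replaced by $w(\eps\,\cdot)$, the bound $\|w\|_R\le C$ becomes
\begin{equation}\label{eq:resc}
 |w|\le CR,\qquad|D^2_\eta w|\le C(1+|\eta|),\qquad|D^3_\eta w|\le C(\eps|\eta|+|\eta|^2)
\end{equation}
on $\Bb_L$. No constant below depends on $R$.

\subsubsection{Proof of (N)}

It suffices to treat $R=2^N$. We first decompose the density shortly before maturity, up to a bounded factor, according to the past velocities of the paths. The last short time interval then turns this into an exact decomposition with the required regularity.

\medskip
\noindent\textbf{Step 1: time inversion.} For $0\le\tau<\sigma$, let $t:=(1+\eps^2\tau)^{-1}$ and $s:=(1+\eps^2\sigma)^{-1}$. With $\kappa$ as in Lemma \ref{lem:kernel}, set
\[
 h_\tau(y):=\kappa(0,0;t,\eps ty),\qquad \kappa_{\tau,\sigma}(y,z):=\kappa(s,\eps sz;t,\eps ty),\qquad q_{\tau,\sigma}(y,z):=\gamma_{\sigma-\tau}(z-y)\kappa_{\tau,\sigma}(y,z).
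\]
Thus $h_0=h(\eps\,\cdot)$. Given $W_t=\eps ty$, the variable $W_s/(\eps s)$ has density $\gamma_{\sigma-\tau}(\cdot-y)$. The Chapman--Kolmogorov equation therefore reads, for $\tau<\sigma<\sigma'$,
\[
 h_\tau(y)=\int q_{\tau,\sigma}(y,z)h_\sigma(z)\,\dd z,\qquad q_{\tau,\sigma'}(y,z')=\int q_{\tau,\sigma}(y,z)q_{\sigma,\sigma'}(z,z')\,\dd z.
\]
Since $t-s\le\eps^2(\sigma-\tau)$ and $\eps^3=1/L$, Lemma \ref{lem:kernel} gives
\begin{equation}\label{eq:kap}
 |\log h_\tau(y)|\le C(1+\eps|y|),\qquad|\log\kappa_{\tau,\sigma}(y,z)|\le C\big(1+\eps|z-y|+(\sigma-\tau)|y|/L\big).
\end{equation}

\noindent\textbf{Step 2: velocities change slowly from scale to scale.} For $y\in\Bb_{3L}$, let $Q_y$ be the probability law of $\mathbf z=(z_0,\dots,z_N)$ with density
\[
 \frac{q_{1,2}(y,z_0)}{h_1(y)}\prod_{k=0}^{N-1}q_{1+2^k,1+2^{k+1}}(z_k,z_{k+1})\;h_{1+R}(z_N).
\]
Set $v^y_k:=2^{-k}(z_k-y)$ for $k\le N$, and $v^y_{N+1}:=0$. For $a\ge1$, define
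\[
 E_y(a):=\big\{\mathbf z:\ |v^y_k-v^y_{k+1}|\le a\text{ for }0\le k\le N\big\}.
\]
On this event $\eps|v^y_k|\le a(N+1)2^{-N/2}\le2a$. We claim that $Q_y(E_y(a))\ge1/2$ for a large constant $a$.

Consider the event that $k$ is the largest index at which the constraint fails. On it we still have $\eps|v^y_{k+1}|\le2a$. Put $\xi:=2^k(v^y_k-v^y_{k+1})$. If $k<N$, then $\xi=z_k-(y+z_{k+1})/2$, and its conditional density given $z_{k+1},\dots,z_N$ is
\[
 \gamma_{2^{k-1}}(\xi)\,\frac{\kappa_{1,1+2^k}(y,z_k)\,\kappa_{1+2^k,1+2^{k+1}}(z_k,z_{k+1})}{\kappa_{1,1+2^{k+1}}(y,z_{k+1})}.
\]
If $k=N$, then $\xi=z_N-y$ has density $q_{1,1+R}(y,z_N)h_{1+R}(z_N)/h_1(y)$. By \eqref{eq:kap} and $2^k/L\le\eps\le2^{-k/2}$, both densities are at most
\[
 C\gamma_{2^k}(\xi)\exp\big(Ca2^k+C2^{-k/2}|\xi|\big),
\]
with $C$ independent of $a$. Failure means $|\xi|>a2^k$, so the event has probability at most $C\exp((Ca-a^2/4)2^k)$. Summing over $k$ proves the claim. We now fix $a$.

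\medskip
\noindent\textbf{Step 3: decomposition of $h_1$ up to a bounded factor.} For $x\in\Bb_{3L}$ and $\mathbf z\in E_x(a+1)$, define
\[
 u_{x,\mathbf z}(y):=\sum_{k=0}^N\chi\big(2^{-k}(y-x)\big)\,(v^x_k-v^x_{k+1})\cdot(y-x)-\Lambda\min(|y-x|,2R),
\]
where $\Lambda$ is a constant to be chosen. By Lemma \ref{lem:large}(iii), once $\Lambda$ is fixed, $u=u_{x,\mathbf z}$ satisfies
\begin{equation}\label{eq:atom}
 |u|\le CR,\qquad|D^2_\eta u|\le C|\eta|\quad\text{on }\R^d.
\end{equation}
Write $\zeta:=y-x$. The sum over $k$ equals $v^x_0\cdot\zeta$ if $|\zeta|\le1$, and vanishes if $|\zeta|\ge2R$. If $2^k\le|\zeta|\le2^{k+1}$ with $0\le k\le N$, it is a convex combination of $v^x_k\cdot\zeta$ and $v^x_{k+1}\cdot\zeta$. For $x,y\in\Bb_{3L}$, we estimate
\[
 I(x,y):=h_1(x)\int_{E_x(a+1)}e^{u_{x,\mathbf z}(y)}\,Q_x(\dd\mathbf z)
\]
by means of the identity
\begin{equation}\label{eq:shift}
 \gamma_{2^k}(z_k-x)\,e^{v^x_k\cdot\zeta}=\gamma_{2^k}(z_k-y)\,e^{|\zeta|^2/2^{k+1}}.
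\end{equation}

\emph{Upper bound.} Let $k\le N$ and $|\zeta|\le2^{k+1}$. On $E_x(a+1)$, both $|\log\kappa_{1,1+2^k}(x,z_k)|$ and $|\log\kappa_{1,1+2^k}(y,z_k)|$ are at most $C2^k$, by \eqref{eq:kap}. Using the marginal law of $z_k$ and \eqref{eq:shift},
\[
 h_1(x)\int_{E_x(a+1)}e^{v^x_k\cdot\zeta}\,\dd Q_x\le e^{C2^k}\int q_{1,1+2^k}(y,z)h_{1+2^k}(z)\,\dd z=e^{C2^k}h_1(y).
\]
For $k=N+1$ and any $\zeta$, the left side is at most $h_1(x)\le e^{CR}h_1(y)$. These constants do not depend on $\Lambda$. We can therefore fix $\Lambda$ so that
\[
 I(x,y)\le Ce^{-\min(|x-y|,2R)}h_1(y).
\]

\emph{Lower bound.} If $|\zeta|\le1$, then $E_y(a)\subset E_x(a+1)$. On $E_y(a)$, the case $k=0$ of \eqref{eq:shift} and \eqref{eq:kap} give
\[
 h_1(x)\,e^{v^x_0\cdot\zeta}\,Q_x(\dd\mathbf z)\ge c\,h_1(y)\,Q_y(\dd\mathbf z).
\]
By Step 2, $I(x,y)\ge c\,h_1(y)$.

Since $L^de^{-2R}$ is bounded, the two bounds show that $\int_{\Bb_{3L}}I(x,y)\,\dd x\asymp h_1(y)$ on $\Bb_{3L}$. The measure $h_1(x)\,\dd x\,Q_x(\dd\mathbf z)$, restricted to the admissible pairs $(x,\mathbf z)$, has total mass $e^{O(R)}$. We normalize it and add the logarithm of its mass to each $u_{x,\mathbf z}$. This gives a probability measure $\Pi$ on functions satisfying \eqref{eq:atom}, such that
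\[
 h_1(z)=n(z)\int e^{u(z)}\,\Pi(\dd u)\quad\text{with}\quad n\asymp1\text{ on }\Bb_{3L}.
\]
We use this identity to define $n$ on all of $\R^d$. Outside $\Bb_{3L}$ we have $|\log n(z)|\le C\eps|z|$.

\medskip
\noindent\textbf{Step 4: the last time interval.} We now have the exact representation $h_0=\int e^{w_u}\Pi(\dd u)$, where
\[
 e^{w_u(y)}:=\int\gamma_1(z-y)\,e^{u(z)}\,b(y,z)\,\dd z,\qquad b(y,z):=\kappa_{0,1}(y,z)\,n(z).
\]
It remains to check \eqref{eq:resc} for $w_u$ on $\Bb_L$. For $y\in\Bb_{2L}$ and $y_0\in\Bb_L$,
\begin{equation}\label{eq:b}
 |\log b(y,z)|\le C(1+\eps|z-y|),\qquad[b(\cdot,z)]_{\eps,\Bb(y_0,1)}\le Ce^{C\eps|z-y_0|}.
\end{equation}
The second bound comes from Lemma \ref{lem:kernel}, with increment $\eps\eta$ and a time interval of length $\eps^2/(1+\eps^2)$.

By Lemma \ref{lem:large}(i), for a large constant $r$ the function $\bar u:=P_{r^2}u$ satisfies $|u-\bar u|\le C$, $|\nabla^2\bar u|\le1/2$ and $\eps|\nabla\bar u|\le C$. It also satisfies \eqref{eq:atom}. Set
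\[
 \phi(y,z):=\bar u(z)-\tfrac12|z-y|^2,\qquad S(y):=\max_z\phi(y,z).
\]
The maximizer $z(y)$ is unique and $2$--Lipschitz in $y$. Moreover $\eps|z(y)-y|\le C$, $|S|\le CR$, $|\nabla^2S|\le1$, and
\[
 -\tfrac34|z-z(y)|^2\le\phi(y,z)-S(y)\le-\tfrac14|z-z(y)|^2,\qquad\nabla_y(\phi-S)=z-z(y).
\]
With \eqref{eq:b}, this gives $|w_u-S|\le C$ on $\Bb_{2L}$. It also bounds the $C^2$ norm of $e^{\phi(\cdot,z)-S}$ on $\Bb(y_0,1)$ by $Ce^{-|z-z(y_0)|^2/5}$. Lemma \ref{lem:comp} and integration in $z$ yield $[e^{w_u-S}]_{\eps,\Bb(y_0,1/2)}\le C$, and then $[w_u-S]_{\eps,\Bb(y_0,1/4)}\le C$. The first and third bounds in \eqref{eq:resc} follow.

For the second, let $z_\pm:=z(y\pm\eta)$ and $\bar z:=(z_++z_-)/2$. We test $S(y\pm\eta)$ at $z(y)\pm\eta$, and $S(y)$ at $\bar z$. By convexity of the square,
\[
 D_\eta^2\bar u(z(y)-\eta)\le S(y+\eta)+S(y-\eta)-2S(y)\le\bar u(z_+)+\bar u(z_-)-2\bar u(\bar z).
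\]
Both outer terms are $O(|\eta|)$ by \eqref{eq:atom}. Since $|w_u-S|\le C$, this proves (N). \qed

\subsubsection{Proof of (S)}

We first reach the target using a bounded drift and a potential, and then trade the potential for a drift. Write $\mathcal A:=\partial_\tau+\frac12\Delta$, where $\tau$ runs backward from maturity. Equations hold in the sense of distributions.

\medskip
\noindent\textbf{Step 1: one exponential.} Let $\|w\|_R\le A$. We construct a positive continuous $H$ on $[0,1]\times\R^d$ such that $H(0,\cdot)=e^w$ on $\Bb_{R/4}$, $H(1,\cdot)=1$, and
\begin{equation}\label{eq:H}
\begin{gathered}
 \mathcal AH=\dv J+F,\qquad|J|\le CH,\qquad|F|\le CRH,\\
 |\log H|\le CR,\qquad H(\tau,y')\le Ce^{CR^{3/4}|y-y'|}H(\tau,y).
\end{gathered}
\end{equation}
Replace $w$ by $\chi(4\,\cdot/R)\,w$. Since $|w|\le AR$, this adds at most $C|\eta|$ to the bounds on the differences when $|\eta|\le R/6$. For larger $\eta$, the supremum bound suffices. After rescaling space by $\eps$ and time by $\eps^2$, the function $w$ satisfies \eqref{eq:resc} on $\R^d$. We then need $H$ on $[0,R]\times\R^d$ with $|J|\le C\eps H$ and $|F|\le CH$.

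\emph{Large scales.} Let $U(\tau,\cdot):=(1-\tau/R)P_{r^2(1+\tau)^2}w$. By Lemma \ref{lem:large}(i), for a large constant $r$,
\[
 |\nabla^2U|\le\frac1{2(1+\tau)},\qquad|\partial_\tau U|+|\nabla\partial_\tau U|+|\nabla^3U|\le C,\qquad|\nabla U|\le C(1+\log R).
\]
Let $\Xi(\tau,\cdot)$ be the inverse of the diffeomorphism $y\mapsto y+\tau\nabla U(\tau,y)$. Then $\Xi(\tau,x)$ is the minimizer in
\[
 S(\tau,x):=\min_y\Big\{U(\tau,y)+\frac{|x-y|^2}{2\tau}\Big\},\qquad S(0,\cdot):=U(0,\cdot).
\]
The function $S$ is smooth and vanishes at $\tau=R$. It satisfies $|S|\le CR$ and
\[
 \nabla S=\nabla U(\tau,\Xi),\qquad\Xi=x-\tau\nabla S,\qquad\partial_\tau S+\tfrac12|\nabla S|^2=(\partial_\tau U)(\tau,\Xi),\qquad|\nabla^2S|\le1.
\]
In particular $|\mathcal Ae^S|\le Ce^S$. For $\tau\le1$ we also have $|\nabla^3S|\le C$, so
\begin{equation}\label{eq:Xi}
 \nabla\Xi-I_d=O(\tau),\qquad(\mathcal A+\nabla S\cdot\nabla)\Xi=-\tau\nabla\big(\partial_\tau S+\tfrac12|\nabla S|^2+\tfrac12\Delta S\big)=O(\tau).
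\end{equation}

\emph{Small scales.} The function $w-U(0,\cdot)$ is bounded by $C$ and obeys the third bound in \eqref{eq:resc}. By Lemma \ref{lem:comp}, Lemma \ref{lem:ext} applies to $g:=e^{w-U(0,\cdot)}$ with $M=1$. It provides $G$, $j$ and $\tau_*$. Take a smooth $\beta:\R_+\to[0,1]$ with $\beta(0)=1$ and $\beta=0$ on $[\tau_*,\infty)$, and set
\[
 \widehat G:=1+\beta(\tau)(G-1),\qquad H:=e^S\,\widehat G(\tau,\Xi).
\]
Then $H\asymp e^S$, $H(0,\cdot)=e^w$ and $H(R,\cdot)=1$. The bounds $|\nabla^k\widehat G|\le C\tau^{-k/2}$ for $k=1,2$, together with \eqref{eq:Xi} and the chain rule, give
\[
 \mathcal AH=\beta e^S(\dv j_\tau)(\Xi)+O(e^S).
\]
For $\tau\ge\eps^2$, the first term is $O(e^S)$, and we take $J:=0$. For $\tau<\eps^2$, we take $J:=\beta e^Sj_\tau(\Xi)=O(\eps e^S)$. The first term then differs from $\dv J$ by at most
\[
 C\beta e^S\big(|\nabla S|\,|j_\tau|+\tau|\nabla j_\tau|\big)\le Ce^S,
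\]
because $\eps(1+\log R)\le C$. We return to the original variables and use $\sqrt R(1+\log R)\le CR^{3/4}$ to obtain \eqref{eq:H}.

\medskip
\noindent\textbf{Step 2: mixing and gluing.} The construction is measurable in $w$, and \eqref{eq:H} is preserved by averaging. For each $k\ge0$, we therefore have $(H_k,J_k,F_k)$ satisfying \eqref{eq:H} with $R=2^{k+3}$, such that $H_k(1,\cdot)=1$ and $H_k(0,\cdot)=h$ on $\Bb_{2^{k+1}}$. These functions may differ by factors $e^{C2^k}$, so we glue them with cutoffs that decay exponentially.

Let $\chi_0:=\chi$ and $\chi_k:=\chi(2^{-k}\cdot)-\chi(2^{2-k}\cdot)$ for $k\ge1$. At each point, one of them equals $1$ and at most four are non--zero. For an integer $\Lambda\ge2$, set
\[
 n_k:=\Lambda2^k,\qquad\theta_k:=\chi_k^{n_k}\Big/\sum_i\chi_i^{n_i},\qquad H:=\sum_k\theta_kH_k.
\]
Then $H(0,\cdot)=h$ and $H(1,\cdot)=1$. Also $|\log H(\tau,y)|\le C(1+|y|)$, with $C$ independent of $\Lambda$. We fix $\Lambda$ so large that $2^{-n_k}H_k\le H$ on $\Bb_{2^{k+3}}$ for all $k$. Since $\chi_k^{n_k-2}\le4(\chi_k^{n_k}+2^{-n_k})$, we have
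\begin{equation}\label{eq:theta}
 |\nabla\theta_k|+|\nabla^2\theta_k|\le C(\theta_k+2^{-n_k}).
\end{equation}
Summing the identities
\[
 \mathcal A(\theta_kH_k)=\dv(\theta_kJ_k+H_k\nabla\theta_k)+\theta_kF_k-\nabla\theta_k\cdot J_k-\tfrac12H_k\Delta\theta_k,
\]
we find $\mathcal AH=\dv J+F$ with $|J|\le CH$ and $|F|\le C(1+|y|)H$. By \eqref{eq:theta}, the functions $\log(\theta_k+2^{-n_k})$ are uniformly Lipschitz. Using the last bound in \eqref{eq:H} for the indices with $\theta_k(y')\neq0$, we obtain
\begin{equation}\label{eq:slow}
 H(\tau,y')\le Ce^{C(1+|y'|)^{3/4}|y-y'|}H(\tau,y)\quad\text{whenever }|y|\le|y'|+4.
\end{equation}

\noindent\textbf{Step 3: from the potential to a drift.} For $t\in[1/2,1]$, set $\varrho_t(x):=\gamma_t(x)H(1/t-1,x/t)$. Then $\varrho_{1/2}=\gamma_{1/2}$, $\varrho_1=h\gamma_1$, and
\[
 (\partial_t-\tfrac12\Delta)\varrho=-t^{-2}\gamma_t\,(\mathcal AH)(1/t-1,x/t)=\dv J'+F',\qquad|J'|\le C\varrho,\quad|F'|\le C(1+|x|)\varrho.
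\]
The mass of $\varrho_t$ is bounded above and below, and has the bounded derivative $\int F'_t$. The normalized flow $\rho_t:=\varrho_t/\int\varrho_t$ thus has the same endpoints and solves an equation of the same form, with terms $J''$ and $F''$ such that $\int F''_t=0$.

For $z\in\Bb_1$, put $\omega:=(x-z)/|x-z|$ and
\[
 V_z(t,x):=-\omega\int_0^\infty F''_t(x+u\omega)\Big(1+\frac u{|x-z|}\Big)^{d-1}\dd u.
\]
In polar coordinates centred at $z$, we get $\int V_z\cdot\nabla\varphi=-\int F''_t\,(\varphi-\varphi(z))$ for every test function $\varphi$. Hence $\dv V_z=F''$. Let $\lambda:=1+|x|$. We have $x\cdot\omega\ge|x|-2$ and $|x+u\omega|\ge|x|-2$, so \eqref{eq:slow} gives
\[
 \log\frac{\rho_t(x+u\omega)}{\rho_t(x)}\le C-\lambda u+6u-\frac{u^2}2+C(\lambda+u)^{3/4}u\le C-\frac{\lambda u}2-\frac{u^2}4.
\]
Therefore $|V_z|\le C(1+|x-z|^{1-d})\rho$, and the average $V$ of $V_z$ over $z\in\Bb_1$ satisfies $|V|\le C\rho$. The flow $\rho$ solves the Fokker--Planck equation with the bounded drift $B:=-(J''+V)/\rho$. We set $B:=0$ before time $1/2$ and conclude by Lemma \ref{lem:flows}(i). \qed

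\subsection{Proof of Corollary \ref{cor:explicit}}

If $\|w\|_*<\infty$, Theorem \ref{thm:general} applies to multiples of $e^w$ and $e^{-w}$, with Dirac masses for $\pi_R$. Assertion (i) follows from Definition \ref{def:H} and the Cauchy--Schwarz inequality.

For necessity in (ii) and (iii), we first note that the second bound in \eqref{eq:three} holds, uniformly in $R$. This is clear if $w$ is bounded. In (iii), apply (i) to $w$ and $-w$. If $\nu$ is log--concave, combine (i) with $D^2_\eta w\le|\eta|^2/t$ when $|\eta|\le\sqrt R$, and use $|w|\le CR$ otherwise.

Only the third bound remains, and we work in the variables of \eqref{eq:resc}. Using Definition \ref{def:H} at radius $R+2\sqrt d+1$, we have $e^w=\int e^u\pi(\dd u)$ on $\Bb_{L+2\sqrt d+1}$, where each $u$ satisfies \eqref{eq:resc}. Fix a point of $\Bb_L$ and take it as the origin. By Lemma \ref{lem:large}(ii),
\[
 u(y)=u(0)+p_u\cdot y+g_u(y),\qquad[g_u]_{\eps,\Bb_{2\sqrt d}}\le C.
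\]
Consider the probability $\pi'(\dd u):=e^{u(0)-w(0)}\pi(\dd u)$, and set
\[
 \bar p:=\int p_u\,\dd\pi',\qquad\Theta(y):=\log\int e^{(p_u-\bar p)\cdot y}\,\dd\pi'.
\]
By Jensen's inequality, $\Theta\ge0$. On $\Bb_{2\sqrt d}$ we have $\Theta(y)=w(y)-w(0)-\bar p\cdot y+O(1)$, so the second difference bound gives $\Theta(y)\le\Theta(y)+\Theta(-y)\le C$. Taking $y=\pm2\sqrt d\,e_i$, we get $\int e^{2|p_u-\bar p|}\dd\pi'\le C$. By Lemma \ref{lem:comp}, the function
\[
 e^{w(y)-w(0)-\bar p\cdot y}=\int e^{(p_u-\bar p)\cdot y}e^{g_u(y)}\,\dd\pi'
\]
has bounded norm $[\,\cdot\,]_{\eps,\Bb_{1/2}}$. It is also bounded below, so its logarithm has bounded norm on $\Bb_{1/4}$. This gives the third bound in \eqref{eq:resc} for $|\eta|\le1/12$. For larger $\eta$, it follows from the second bound. \qed

\subsection{Proof of Proposition \ref{prop:terminal}}

By It\^o's formula and approximation, for $\mu\in\Lc$ with drift $B$, bounded Borel $\varphi$ and $t<s$,
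\begin{equation}\label{eq:ito}
 \langle P_{s-t}\varphi,\mu_t\rangle=\langle\varphi,\mu_s\rangle-\int_t^s\langle B(r,\cdot)\cdot\nabla P_{s-r}\varphi,\mu_r\rangle\,\dd r.
\end{equation}

(i) The densities $\mu_r$ are uniformly bounded for $r\ge T/2$, by Lemma \ref{lem:kernel}. Moreover $P_{1/n}\nabla P_{T-r}g\to\nabla P_{T-r}g$ in $L^1(\dd r\,\dd x)$, and uniformly for $r\le T/2$. Taking $\varphi=P_{1/n}g$ and $s=T$ in \eqref{eq:ito} shows that $\psi(\mu_T)$ exists and that, for $t<T$,
\begin{equation}\label{eq:itog}
 \langle P_{T-t}g,\mu_t\rangle=\psi(\mu_T)-\int_t^T\langle B(r,\cdot)\cdot\nabla P_{T-r}g,\mu_r\rangle\,\dd r.
\end{equation}
Let $\mathcal E$ be the set of Borel functions on $[0,T)\times\R^d$ that belong to $L^1+L^\infty$ and are bounded on $[0,T']\times\R^d$ for each $T'<T$. They are integrable for $\mu_r(\dd x)\dd r$. The operator
\[
 (\mathcal K\varphi)_t:=\int_t^T(s-t)^{-1/2}P_{2(s-t)}\varphi_s\,\dd s
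\]
preserves $\mathcal E$, and $\mathcal K^n\varphi\le C^n\Gamma(n/2)^{-1}\mathcal K\varphi$ for $\varphi\ge0$. Since $|\nabla P_s\varphi|\le Cs^{-1/2}P_{2s}|\varphi|$, Picard iteration from zero converges, under a majorant in $\mathcal E$, to a solution of
\[
 z_t=\nabla P_{T-t}g+\int_t^T\nabla P_{s-t}f_s\,\dd s,\qquad f_s(x):=f(s,x,z_s(x)).
\]
For $t<T$, set $Z(t,x,m):=z_t(x)$ and $Y(t,m):=\langle P_{T-t}g+\int_t^TP_{s-t}f_s\,\dd s,m\rangle$. Set $Y(T,\cdot):=\psi$ and $Z(T,\cdot,\cdot):=0$. We apply \eqref{eq:ito} to $f_s$, integrate in $s$, and add \eqref{eq:itog}. Fubini's theorem applies because $\mathcal K|f|\in\mathcal E$. This gives \eqref{eq:WBSDE}, and with it the continuity of $t\mapsto Y(t,\mu_t)$.

\medskip
(ii) Switching the drift off after time $t<T$ shows that $Y(t,\mu_t)=\psi(P_{T-t}\mu_t)=\langle P_{T-t}g,\mu_t\rangle$. Take $\mu_0=\delta_0$ and $B(r,\cdot):=\nabla P_{T-r}g/|\nabla P_{T-r}g|$, with $0/0:=0$. By \eqref{eq:ito},
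\[
 Y(t,\mu_t)-Y(0,\mu_0)=\int_0^t\langle|\nabla P_{T-r}g|,\mu_r\rangle\,\dd r.
\]
The left side stays bounded as $t\uparrow T$. By Lemma \ref{lem:kernel}, for $r\ge T/2$ we have $\mu_r\ge c$ on the unit neighbourhood of the support of $g$. Outside that neighbourhood, the $L^1$ norm of $\nabla P_sg$ is bounded for $s\le1$. This proves \eqref{eq:besov}. \qed

\appendix
\section{Technical results}\label{app}

\subsection{Flows and transition densities}

Equation \eqref{eq:SDE} has a unique strong solution by Veretennikov \cite{Ve}. Let $\Gamma_t(K)$ be the set of pairs $(\Lc(X_0),\Lc(X_t))$ obtained with $|B|\le K$.

\begin{lemma}\label{lem:flows}
{\rm(i)} Let $B$ be bounded and Borel. Any weakly continuous probability solution of $\partial_s\rho=\frac12\Delta\rho-\dv(B\rho)$ is the marginal flow of \eqref{eq:SDE}.

\smallskip
{\rm(ii)} The set $\Gamma_t(K)$ is convex and weakly closed.

\smallskip
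{\rm(iii)} If $\nu\in\Rc_t(m)$, then $\Wc_\infty(\nu,P_tm)<\infty$. If $t>0$ and $\Wc_\infty(m,m')<\infty$, then $\Rc_t(m)=\Rc_t(m')$.
\end{lemma}

\begin{proof}
Assertion (i) is the superposition principle of Figalli \cite[Theorem 2.6]{Fi}, combined with uniqueness in law. As in Gy\"ongy \cite{Gy}, it follows that a progressively measurable drift $|\beta|\le K$ gives the same marginals as $B(s,x):=\E[\beta_s|X_s=x]$. We may therefore allow such drifts in $\Gamma_t(K)$.

Convexity follows by tossing a coin at time $0$. For closedness, the triples $(X_0,W,\int_0^\cdot\beta_s\dd s)$ are tight along a convergent sequence of pairs. In any limit, the last component is $K$--Lipschitz and $W$ is a Brownian motion for the joint filtration.

In (iii), the first claim holds because $|X_t-X_0-W_t|\le Kt$. For the second, couple $X_0\sim m$ and $X'_0\sim m'$ at bounded distance, independently of $W$, and consider $X_s+(1-s/t)(X'_0-X_0)$.
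\end{proof}

Let $|B|\le K$. By Aronson \cite{Ar}, \eqref{eq:SDE} has a continuous transition density $p$, and for $0<t-s\le1$,
\begin{equation}\label{eq:aronson}
 C^{-1}\gamma_{(t-s)/C}(y-x)\le p(s,x;t,y)\le C\gamma_{C(t-s)}(y-x),
\end{equation}
with $C$ depending only on $(K,d)$. The first estimate below is a weak form of the bounds in \cite{QZ}. Longer time intervals are covered by scaling.

\begin{lemma}\label{lem:kernel}
Let $\kappa(s,x;t,y):=p(s,x;t,y)/\gamma_{t-s}(y-x)$. For $\ell:=t-s\in(0,1]$ and $|\eta|\le1$,
\[
 |\log\kappa(s,x;t,y)|\le C(1+|y-x|),\qquad\big|D^3_\eta\kappa(s,x;t,\cdot)(y)\big|\le Ce^{C|y-x|}\Big(|\eta|+\frac{|\eta|^2}\ell\Big),
\]
where $C$ depends only on $(K,d)$.
\end{lemma}

\begin{proof}
We may take $s=0$ and $x=0$. Let $\delta:=\ell^2/(2\ell+|y|)\le\ell/2$. We have $p(0,0;\ell,y)=\E[p(\ell-\delta,W_{\ell-\delta}+\xi;\ell,y)]$ with $|\xi|\le K\ell$. From \eqref{eq:aronson} and $\frac12|u|^2-|\xi|^2\le|u-\xi|^2\le2|u|^2+2|\xi|^2$, we get
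\[
 c\,e^{-C\ell^2/\delta}\gamma_{\ell_-}(y)\le p(0,0;\ell,y)\le Ce^{C\ell^2/\delta}\gamma_{\ell_+}(y),
\]
where $\ell_\pm\ge\ell/2$ and $|\ell_\pm-\ell|\le C\delta$. Hence $|\log\kappa|\le C(1+\ell^2/\delta+|y|^2\delta/\ell^2)\le C(1+|y|)$.

Next, \eqref{eq:ito} gives Duhamel's formula
\[
 p(0,0;\ell,y)=\gamma_\ell(y)+\int_0^\ell\!\!\int p(0,0;r,z)\,B(r,z)\cdot\frac{y-z}{\ell-r}\,\gamma_{\ell-r}(y-z)\,\dd z\,\dd r.
\]
Put $a:=r/\ell$, $b:=\ell-r$ and $F_r:=B(r,\cdot)\kappa(0,0;r,\cdot)$, so that $|F_r(z)|\le Ce^{C|z|}$. Since $\gamma_r(z)\gamma_b(y-z)=\gamma_\ell(y)\gamma_{ab}(z-ay)$, we obtain
\[
 \kappa(0,0;\ell,y)=1+\int_0^\ell\Big[\frac y\ell\cdot(P_{ab}F_r)(ay)-a\,(\dv P_{ab}F_r)(ay)\Big]\dd r.
\]
For $0\le k\le3$, the $k$--th derivatives in $y$ of the integrand are at most $Ce^{C|y|}(\ell^{-1}+b^{-1/2})b^{-k/2}$. The second estimate follows from
\[
 \int_0^\infty(\ell^{-1}+b^{-1/2})\min(1,|\eta|^3b^{-3/2})\,\dd b=3\big(|\eta|^2/\ell+|\eta|\big).\qedhere
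\]
\end{proof}

\subsection{Finite differences}

\begin{lemma}\label{lem:comp}
Let $g:\Bb_{2r}\to\R^n$ be continuous with $[g]_{\eps,\Bb_{2r}}\le A$. Let $\Phi$ be $C^3$ near a fixed compact convex set containing the range of $g$. Then
\[
 |D^2_\eta g|\le C(\eps|\eta|+|\eta|^{3/2})\text{ on }\Bb_r,\qquad[\Phi\circ g]_{\eps,\Bb_r}\le C,
\]
with $C$ independent of $\eps\in(0,1]$ and of $g$. In particular, by homogeneity, $[g_1g_2]_{\eps,\Bb_r}\le C_r[g_1]_{\eps,\Bb_{2r}}[g_2]_{\eps,\Bb_{2r}}$.
\end{lemma}

\begin{proof}
Restrict $g$ to a chord of $\Bb_{2r}$ that meets $\Bb_r$. Its length is between $2r$ and $4r$. Let $\omega_k$ be the modulus of smoothness of order $k$ of this restriction. Marchaud's inequality \cite[Chapter 2, Theorem 8.1]{DL} gives, for $k=1,2$ and $\delta\le r$,
\[
 \omega_k(\delta)\le C\delta^k\Big(\sup|g|+\int_\delta^{4r}\omega_3(s)s^{-k-1}\dd s\Big).
\]
Thus $\omega_1(\delta)\le C\delta^{3/4}$ and $\omega_2(\delta)\le C(\eps\delta+\delta^{3/2})$. For $i\le3$ we have $g(x+i\eta)-g(x)=iD_\eta g(x)+O(\omega_2(|\eta|))$, and the third difference of $i\mapsto i^2$ vanishes. A second order Taylor expansion of $\Phi$ at $g(x)$ therefore gives
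\[
 |D^3_\eta(\Phi\circ g)|\le C(\omega_3+\omega_1\omega_2+\omega_1^3)(|\eta|)\le C(\eps|\eta|+|\eta|^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:large}
The constants below depend only on $A$, $b$ and $d$.

\smallskip
{\rm(i)} Let $R\ge1$, and let $u$ be continuous with $|u|\le AR$ and $|D^2_\eta u|\le A(1+|\eta|)$ on $\R^d$. For $r\ge1$, the function $u_r:=P_{r^2}u$ satisfies $\partial_ru_r=r\Delta u_r$ and
\[
 |u_r-u|\le Cr,\qquad|\nabla u_r|\le C(1+\log R),\qquad|\nabla^2u_r|\le C/r,\qquad|\nabla^3u_r|\le C/r^2.
\]

{\rm(ii)} If $u$ is continuous and $|D^2_\eta u|\le A(1+|\eta|)$ on $\Bb_{b+1}$, then on $\Bb_b$ it is within $C$ of an affine function that depends linearly and continuously on $u$.

\smallskip
{\rm(iii)} If $|p_j|\le A$, then $\zeta(y):=\sum_{j=0}^N\chi(2^{-j}y)\,p_j\cdot y$ satisfies $|\zeta|\le C2^N$ and $|D^2_\eta\zeta|\le C\min(|\eta|,|\eta|^2)$.
\end{lemma}

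\begin{proof}
For an even kernel $k$,
\[
 k*u(y)-u(y)\int k=\frac12\int k(\eta)\,D^2_\eta u(y-\eta)\,\dd\eta.
\]
The choices $k=\gamma_{r^2}$ and $k=\nabla^2\gamma_{r^2}$ bound $u_r-u$ and $\nabla^2u_r$, for all $r\ge1/2$. The semigroup property then bounds $\nabla^3u_r$. For the gradient, use $|\nabla u_r|\le CR/r$ when $r\ge R$, and integrate $|\partial_r\nabla u_r|\le C/r$ otherwise.

For (ii), use the same identity with an even mollifier supported in $\Bb_1$, and take the first order Taylor polynomial at $0$ of the mollified function. In (iii), the $j$--th term is bounded by $C2^j$, and its second difference by $C\min(2^j,2^{-j}|\eta|^2)$. It remains to sum over $j$.
\end{proof}

\subsection{An approximate backward heat flow}

\begin{lemma}\label{lem:ext}
Let $\eps\in(0,1]$, and let $M>0$ satisfy $M(y)\le Ae^{A|x-y|}M(x)$. Let $g$ be continuous, with $M/A\le g\le AM$ and $|D^3_\eta g|\le AM(\eps|\eta|+|\eta|^2)$ for $|\eta|\le1$. Set
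\[
 G_\tau:=3P_\tau g-2P_{2\tau}g,\qquad j_\tau:=3\nabla(P_\tau g-P_{2\tau}g).
\]
Then $G_0=g$ and $(\partial_\tau+\frac12\Delta)G=\dv j$. There are $\tau_*\in(0,1/2]$ and constants, depending only on $(A,d)$, such that for $0<\tau\le\tau_*$ and $k=1,2$,
\[
 G_\tau\asymp M,\qquad|\nabla^kG_\tau|\le CM\tau^{-k/2},\qquad|j_\tau|\le CM(\eps+\sqrt\tau),\qquad|\nabla j_\tau|\le CM\Big(1+\frac\eps{\sqrt\tau}\Big).
\]
\end{lemma}

\begin{proof}
The equation is a direct computation. If $|\varphi|\le M$, then $|\nabla^kP_s\varphi|\le CMs^{-k/2}$ for bounded $s$. This bounds $\nabla^kG_\tau$.

Let $T_s:=3P_s-3P_{4s}+P_{9s}$. For $s\le2$,
\[
 |T_sg-g|=\Big|\int D^3_\eta g\;\gamma_s(\eta)\,\dd\eta\Big|\le CM(\eps\sqrt s+s).
\]
Given $s\le1$, let $s_i:=2^is$ and choose $n$ with $s_n\in[1,2)$. Since the operators commute,
\[
 g=(g-T_sg)+\sum_{i<n}\big[T_{s_i}(g-T_{s_{i+1}}g)-T_{s_{i+1}}(g-T_{s_i}g)\big]+T_{s_n}g.
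\]
Apply $\nabla^3P_s$. In all terms but the first, let the derivatives fall on the outer operator $T$. Summing two geometric series, and then using the semigroup property, we get
\[
 |\nabla^3P_sg|\le CM(\eps s^{-1}+s^{-1/2}),\qquad|\nabla^4P_sg|\le CM(\eps s^{-3/2}+s^{-1}).
\]
The bounds on $j_\tau=-\frac32\int_\tau^{2\tau}\nabla\Delta P_sg\,\dd s$ and its gradient follow. Integrating the bound on $\nabla^4P_sg$ from $s$ to $1$ gives $|\Delta P_sg|\le CMs^{-1/2}$. Hence $|G_\tau-g|\le CM\sqrt\tau$, and $G_\tau\asymp M$ for small $\tau$.
\end{proof}

\end{document}
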